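# Single or Double Exponential? Finding Small Deterministic Automata for LTL Is NEXP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some LTL formulas need doubly exponential deterministic automata. We show that, unless EXP = NEXP, no translation runs in singly exponential time on all formulas that have singly exponential ones. For every $\varepsilon>0$, it is NEXP-hard to distinguish formulas with $n$ subformulas that have a deterministic coBüchi automaton with $2^n$ states from formulas whose deterministic Muller automata all have at least $2^{2^{n^{1-\varepsilon}}}$ states. The hard formulas have quadratic length and a growing number of atomic propositions. They are of the form $\mathbf{FG}\beta$ with $\beta$ a syntactic safety formula. The proof amplifies the constant gap of the PCP theorem into an exponential gap in the memory needed to read a word.

## 1 Introduction

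Reactive synthesis and probabilistic model checking commonly start by turning a formula of linear temporal logic (LTL) into a deterministic $\omega$-automaton. Its size governs the cost of all later steps, and in the worst case it is doubly exponential [20]. Many specifications have much smaller automata, and a long line of work tries to find them. In particular, direct translations label states with formulas, so that states can be merged on semantic grounds [14, 18]. The Master Theorem of Esparza, Křetínský and Sickert [15] gave this approach a general form. It reduces LTL to four fragments, $\mu LTL$, $\nu LTL$, $\mathbf{GF}(\mu LTL)$ and $\mathbf{FG}(\nu LTL)$, and yields deterministic Rabin automata with $2^{2^{O(n)}}$ states.

This is a worst-case guarantee. One would like a translation that pays the second exponential only for formulas that require it. Let $\det(\varphi)$ be the least number of states of a deterministic automaton for $\varphi$. Call a translation *output-sensitive* if it runs in time $2^{O(n)}\cdot\mathrm{poly}(\det(\varphi))$ on formulas with $n$ subformulas.

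On finite words such a translation exists, by Brzozowski's argument [8]. On infinite words the familiar hardness results do not exclude one. Validity of LTL is PSPACE-hard, but exponential time is allowed. Minimization of deterministic $\omega$-automata is NP-hard [1, 9, 23], but a polynomial loss is allowed.

We prove that even a much weaker guarantee is out of reach.

**Theorem 1.1 (Gap Theorem).** *Let $\varepsilon>0$ and $A\in\mathrm{NEXP}$. From an input $x$ one can compute in polynomial time a formula $\varphi_x\in\mathbf{FG}(\nu LTL)$ with $n\ge|x|$ distinct subformulas and length $O(n^2)$ such that:*

1. *If $x\in A$, then $\varphi_x$ has a deterministic coBüchi automaton with at most $2^n$ states.*
2. *If $x\notin A$, then every deterministic Muller automaton for $\varphi_x$ has at least $2^{2^{n^{1-\varepsilon}}}$ states.*

The theorem and its proof have the following consequences.

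*No Output-Sensitive Translation.* Unless EXP = NEXP, no translation into explicitly listed deterministic automata runs in time $2^{\mathrm{poly}(n,\ \log\det(\varphi))}$. This holds whether it uses Safra's construction, the Master Theorem, or any other method.

*Independence of the Acceptance Condition.* The lower bound holds for every condition on the set of transitions taken infinitely often. Generalized Rabin and Emerson–Lei acceptance therefore do not help. For the negated formulas, the gap extends to nondeterministic good-for-games Rabin automata.

*A Border Between the Fragments.* The fragments $\mu LTL$ and $\nu LTL$ have output-sensitive translations. Unless EXP = NEXP, the other two building blocks of the Master Theorem do not.

*Beyond LTL.* Under quasi-polynomial reductions from SAT, a gap larger than any quasi-polynomial holds for the determinization of good-for-games coBüchi automata.

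The proof has two steps. We first encode a bit in a long word. The bit can be decoded with little memory if $x\in A$, and only with exponentially more memory if $x\notin A$. We then design a formula whose deterministic automata must do this decoding and need do little else.

*Structure of the Paper.* Section 2 fixes notation, and Section 3 treats the two easy fragments. Sections 4 and 5 carry out the two steps of the proof, and Section 6 combines them. Section 7 derives the consequences. Section 8 discusses related work and the limits of the result.

## 2 Preliminaries

### 2.1 $\omega$-Automata

A *deterministic automaton* has finitely many states, an initial state and a total transition function. Acceptance of a run depends only on the set of transitions that it takes infinitely often. This is transition-based Muller acceptance, which subsumes all the usual conditions. We write $\det(L)$ for the least number of states of a deterministic automaton recognizing $L$.

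A Büchi condition asks that a given set of states be visited infinitely often. A coBüchi condition asks that a set of *rejecting* states be visited finitely often. Deterministic automata with these conditions are called DBAs and DCAs.

A nondeterministic automaton is *good-for-games* if some strategy that chooses transitions from the prefix read so far produces an accepting run on every word of the language.

### 2.2 Linear Temporal Logic

We use LTL in negation normal form, with the operators $\mathbf X,\mathbf F,\mathbf G,\mathbf U,\mathbf W,\mathbf M,\mathbf R$ and their standard semantics [15]. Letters are valuations of the atomic propositions of the formula. The *size* $|\varphi|$ is the number of distinct subformulas of $\varphi$, and its *length* is the number of symbols. We put $\det(\varphi)=\det(L(\varphi))$.

The fragment $\nu LTL$ allows only the temporal operators $\mathbf X,\mathbf G,\mathbf W,\mathbf R$, and $\mu LTL$ allows only $\mathbf X,\mathbf F,\mathbf U,\mathbf M$. The fragment $\mathbf{FG}(\nu LTL)$ consists of the formulas $\mathbf{FG}\beta$ with $\beta\in\nu LTL$, and $\mathbf{GF}(\mu LTL)$ is its dual. Formulas of these last two fragments have DCAs and DBAs, respectively [15].

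### 2.3 Probabilistically Checkable Proofs

EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$. Logarithms are binary. The only external result needed for the Gap Theorem is the following.

**Theorem 2.1 (PCP theorem [4, 6]; see [3, Chapter 11]).** *For every $A\in\mathrm{NEXP}$ there are a constant $c\ge1$ and a polynomial-time verifier that, on input $x$, draws $\rho=\mathrm{poly}(|x|)$ random bits and non-adaptively reads $c$ bits of a proof. If $x\in A$, some proof is accepted with probability $1$. If $x\notin A$, every proof is accepted with probability at most $1/2$. For $A\in\mathrm{NP}$ one can take $\rho=O(\log|x|)$.*

## 3 Two Easy Fragments

We first record the guarantee that one would hope to extend to all of LTL. The argument is essentially Brzozowski's [8].

**Proposition 3.1.** *For $\varphi\in\mu LTL\cup\nu LTL$, a minimal deterministic automaton can be constructed in time $2^{O(|\varphi|)}\cdot\det(\varphi)$.*

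*Proof.* The *type* of a word is the set of subformulas of $\varphi$ that it satisfies. The tableau construction lists all types in time $2^{O(|\varphi|)}$ [24], and the type of $aw$ is determined by the letter $a$ and the type of $w$.

So every residual $u^{-1}L(\varphi)$ is described by a unique set of types, and the set for $ua$ can be computed from the set for $u$. Exploring these sets yields one state per residual, at a cost of $2^{O(|\varphi|)}$ each. No deterministic automaton has fewer states.

For $\varphi\in\nu LTL$, accept if the empty residual is never reached. For $\varphi\in\mu LTL$, accept if the universal residual is reached. ∎

## 4 A Gap for Streaming Separation

This section concerns finite words only. We begin with the intuition.

A reader watches two streams of bits during a number of rounds, and can afford to look at only one stream per round. At the end, one stream is selected. The reader is promised that this stream either was always 0, or was 1 on all rounds of some edge of a known hypergraph. It has to say which.

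The reader can do so if the rounds can be divided between the streams so that each share meets all the relevant edges. Otherwise it has to look at both streams in some rounds, which raises its cost by a constant factor. We replace every bit of every stream by a further instance of the same task. Over $r$ levels the constant factors multiply.

### 4.1 Certifiers and separators

**Definition 4.1.** A *certifier* $\mathcal C$ of size $\ell\ge6$ consists of a length $T\le2^\ell$, a set $I\subseteq\{0,1\}^\ell$ and a relation $S\subseteq\{0,1\}^\ell\times\{0,1\}^\ell$. The elements $\alpha\in\{0,1\}^\ell$ are *annotations*, and their first two bits are denoted $\mathit{in}(\alpha)$ and $\mathit{out}(\alpha)$.

A *run* on $u\in\{0,1\}^T$ is a sequence $\alpha_1,\dots,\alpha_T$ such that $\alpha_1\in I$, all pairs $(\alpha_j,\alpha_{j+1})$ lie in $S$, and $u=\mathit{in}(\alpha_1)\cdots\mathit{in}(\alpha_T)$. Its *output* is $\mathit{out}(\alpha_T)$. Let $K_b$ be the set of words that have a run with output $b$. We require $K_0\cap K_1=\emptyset$.

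The certifier is *succinct* if $I$ and $S$ are given by propositional formulas of length at most $\ell$.

**Definition 4.2.** A *streaming program* of width $W$ for length $T$ has a set $Q$ of $W$ states, a start state, and a transition function $Q\times\{0,1\}\to Q$ for each of the $T$ positions. It *separates* $K_0$ from $K_1$ if no final state is reached both by a word of $K_0$ and by a word of $K_1$. The least width of such a program is $\mathrm{sep}(\mathcal C)$.

The subset construction on annotations shows that $\mathrm{sep}(\mathcal C)\le2^{2^\ell}$.

### 4.2 Pairs of hypergraphs

Let $H_0,H_1$ be nonempty families of nonempty subsets, called edges, of a finite set $V$. A *transversal* of $H_s$ is a set meeting every edge of $H_s$. Let $\tau_s$ be the least size of one.

The pair $(H_0,H_1)$ is *splittable* if there is a map $\chi\colon V\to\{0,1\}$ such that $\chi^{-1}(s)$ is a transversal of $H_s$ for both $s$. It is *$\eta$-overloaded* if $\tau_0+\tau_1\ge(1+\eta)|V|$.

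The next lemma uses the conflict graph of Feige et al. [16].

**Lemma 4.3.** *Let $A$, $c$ and $\rho$ be as in Theorem 2.1, and let $\eta=2^{-c-1}$. For every input $x$ there is a pair $(H_0,H_1)$ on $V=\{0,1\}^{\rho+c}$ that is splittable if $x\in A$ and $\eta$-overloaded if $x\notin A$. Its edges have at most $2^c$ vertices, and membership in $H_s$ is decidable in time polynomial in $|x|$.*

*Proof.* Read a vertex as a *view* of the verifier: a random string together with $c$ answers. A view is *bad* if the verifier rejects it or if it assigns two values to one proof position. Two distinct views *clash* if they have the same random string or assign different values to a common position.

The edges of $H_0$ are the singletons of bad views and the clashing pairs. For each random string, $H_1$ has the edge consisting of its $2^c$ views.

If $x\in A$, fix a proof that is always accepted, and let $\chi$ be 1 exactly on the views that agree with it. These views meet every edge of $H_1$. None is bad and no two clash, so the other views meet every edge of $H_0$.

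If $x\notin A$, consider the complement of a transversal of $H_0$. Its views are accepting, have distinct random strings, and agree with a common proof. So there are at most $2^{\rho-1}$ of them. Since $\tau_1=2^\rho$, we get
$$\tau_0+\tau_1\ge|V|+2^{\rho-1}=(1+\eta)|V|.\qquad∎$$

### 4.3 Encoding a bit

Fix a pair $(H_0,H_1)$, identify $V$ with $\{1,\dots,|V|\}$, and fix a number $r\ge1$ of levels.

**Definition 4.4.** For $0\le h\le r$ we define binary words called *$h$-blocks*, and say when an $h$-block *encodes* a bit at an *address* $a\in\{0,1\}^{r-h}$.

- A $0$-block is a word $fg$, where $f$ and $g$ are the truth tables of two functions $\{0,1\}^r\to\{0,1\}$. It encodes $f(a)\oplus g(a)$ at $a$.
- For $h\ge1$, an $h$-block is a word $u_1\cdots u_{|V|}\,s$, where the $u_v$ are $(h-1)$-blocks and $s\in\{0,1\}$ is the *selector*. It encodes $0$ at $a$ if every $u_v$ encodes $0$ at $as$. It encodes $1$ at $a$ if there is an edge $e\in H_s$ such that $u_v$ encodes $1$ at $as$ for every $v\in e$.

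Let $K_b$ be the set of $r$-blocks that encode $b$ at the empty address.

A block may encode neither bit at an address. Since edges are nonempty, an induction shows that it never encodes both. Hence $K_0\cap K_1=\emptyset$.

**Example 4.5.** Let $V=\{1,2,3\}$ and $H_0=H_1=\{\{1,2\},\{2,3\}\}$. A reader can follow stream 1 in round 2 and stream 0 in rounds 1 and 3. Whichever stream is selected, the reader has then seen a round of every edge.

Now add the edge $\{1,3\}$ to both hypergraphs. Each stream needs two of the three rounds, so the pair is $\frac13$-overloaded. By Lemma 4.7 below, decoding $r$ levels then takes $(4/3)^r$ bits of memory. △

### 4.4 Separating the encodings

**Lemma 4.6.** *If the pair is splittable, a streaming program of width $2^{2r+1}$ separates $K_0$ from $K_1$.*

*Proof.* Let $\chi$ split the pair. We give a one-pass procedure that, for an $h$-block and an address $a$, returns $b$ whenever the block encodes $b$ at $a$.

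For $h=0$, it stores $f(a)$ and returns $f(a)\oplus g(a)$.

For $h\ge1$, it clears two flags $F_0,F_1$. For each $v$ in turn, it calls itself on $u_v$ with address $a\chi(v)$, and sets $F_{\chi(v)}$ if the result is 1. It then reads $s$ and returns $F_s$.

If the block encodes 0 at $a$, all calls with $\chi(v)=s$ return 0. If it encodes 1 through an edge $e\in H_s$, then some $v\in e$ has $\chi(v)=s$, and that call returns 1. So the procedure is correct.

The active calls and their addresses depend only on the position in the input. A streaming program therefore needs only two flags per level and one further bit. ∎

**Lemma 4.7.** *If the pair is $\eta$-overloaded, every streaming program separating $K_0$ from $K_1$ has width at least $2^{(1+\eta)^r}$.*

*Proof.* We prove the following claim by induction on $h$.

**Claim.** For every streaming program of width $W$ on $h$-blocks, there are an $h$-block $u$ and a set $X$ of at most $(1+\eta)^{-h}\log W$ addresses such that:

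- $u$ encodes 0 at every address;
- for every address $a\notin X$, some $h$-block encoding 1 at $a$ leads to the same state as $u$.

**Case $h=0$.** Some state is reached by a set $C$ of at least $2^{2^r}/W$ first halves. Let $X$ be the set of addresses on which all members of $C$ agree. Then $|C|\le2^{2^r-|X|}$, so $|X|\le\log W$.

Choose $f\in C$ and put $u=ff$. For $a\notin X$ there is $f'\in C$ with $f'(a)\ne f(a)$. The block $f'f$ encodes 1 at $a$ and leads to the same state as $u$.

**Case $h\ge1$.** For $v=1,\dots,|V|$ in turn, apply the induction hypothesis to the part of the program that reads the $v$-th subblock, started in the state reached by $u_1\cdots u_{v-1}$. This yields $u_v$ and $X_v$.

For $s\in\{0,1\}$, let $Y_s$ be the set of addresses $a\in\{0,1\}^{r-h}$ such that $\{v\mid as\in X_v\}$ is a transversal of $H_s$. Each $a\in Y_s$ accounts for at least $\tau_s$ pairs $(v,as)$ with $as\in X_v$. Therefore
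$$\tau_0|Y_0|+\tau_1|Y_1|\ \le\ \sum_{v\in V}|X_v|\ \le\ |V|\,(1+\eta)^{-(h-1)}\log W .$$
Since $\tau_0+\tau_1\ge(1+\eta)|V|$, some $s$ satisfies $|Y_s|\le(1+\eta)^{-h}\log W$. Put $X=Y_s$ and $u=u_1\cdots u_{|V|}\,s$. This block encodes 0 at every address.

Let $a\notin X$. There is an edge $e\in H_s$ with $as\notin X_v$ for all $v\in e$. For each $v\in e$, replace $u_v$ by a block that encodes 1 at $as$ and leads between the same two states. The resulting $h$-block encodes 1 at $a$ and leads to the same state as $u$. This proves the claim.

Now take $h=r$. If $\log W<(1+\eta)^r$, then $X$ is empty, and the program does not separate $K_0$ from $K_1$. ∎

### 4.5 Certifying the encodings

A nondeterministic reader can guess each selector in advance, so it never has to follow two streams.

**Lemma 4.8.** *Suppose that $V$ consists of all bit strings of some length, and that an edge can be written as a list of vertices in $k$ bits. Then $K_0,K_1$ are the sets of a certifier of size $\ell=\Theta(rk)$. If membership in $H_0$ and $H_1$ is decided by circuits of size $k$, the certifier can be chosen succinct and computed in time $\mathrm{poly}(r,k)$.*

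*Proof.* The lengths of blocks satisfy $T_0=2^{r+1}$ and $T_h=|V|T_{h-1}+1$. So $T=T_r=2^{O(rk)}$.

Consider a machine that guesses a bit $b$ and then reads an $r$-block. For each level $h\ge1$ it keeps a frame containing:

- the index $v_h$ of the current subblock;
- a selector $s_h$ and an edge $e_h\in H_{s_h}$, both guessed whenever an $h$-block begins;
- a bit saying whether the selector of this level is the next input letter.

It also keeps its position in the current $0$-block $fg$. With one more bit it compares $f(a)$ and $g(a)$ for $a=s_r\cdots s_1$. The machine aborts in three cases:

- the selector of an $h$-block differs from $s_h$;
- $b=0$ and $f(a)\ne g(a)$;
- $b=1$, $f(a)=g(a)$, and $v_h\in e_h$ for all $h$.

Unfolding Definition 4.4 shows that the machine can read $u$ to the end with guess $b$ iff $u\in K_b$.

A configuration has $O(rk)$ bits. Let an annotation consist of an input bit, $b$, and the configurations before and after reading that bit. Let $I$ contain the annotations that describe a legal first step. Let $S$ contain $(\alpha,\alpha')$ if $\alpha'$ describes a legal step from the configuration in which $\alpha$ ends. This is the required certifier.

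Given the circuits for $H_0$ and $H_1$, the legality of a step can be checked with $O(rk)$ gates. Each frame needs $O(k)$ gates for an increment, comparisons and an edge test, and exchanges a constant number of bits with its neighbours. The $0$-block needs $O(r)$ gates. Initial configurations are checked in the same way.

Add the values of all gates to the annotation. Then $I$ and $S$ are conjunctions of $O(rk)$ constraints of constant length. Padding annotations with unused bits makes $\ell$ at least the length of these formulas and at least $\log T$. ∎

## 5 From Separation to Determinization

A separator may answer arbitrarily outside $K_0\cup K_1$, whereas an automaton has to classify every word. To check that a word lies in $K_0\cup K_1$, a small automaton needs to be shown a run of the certifier. But the run gives away the encoded bit.

We resolve this conflict by hiding the run among exponentially many tracks, indexed by *keys*. An automaton that knows the current key checks the right track, and thereby learns the next key. An automaton that has lost the key can recover by decoding. Each key is also announced openly, but only after it has been used. The announcement lets an LTL formula find the track by looking ahead.

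Fix a certifier $\mathcal C$ of size $\ell$ and length $T$, and put $m=4\ell$. A *key* is an element of $\{0,1\}^m$.

### 5.1 The language $L_{\mathcal C}$

A letter has two bits $\mathit{end}$ and $\mathit{bit}$, binary fields for numbers $i\in\{1,\dots,m\}$ and $j\in\{1,\dots,T\}$, a key field $\kappa$, and an annotation field $\alpha$. This takes $O(\ell)$ atomic propositions.

**Definition 5.1.**

- A *table* for $(i,j)$ is a word of $2^m$ letters. They all carry $i$ and $j$, have $\mathit{end}=0$, and have the same value of $\mathit{bit}$, called the *visible bit*. Their key fields list all keys in lexicographic order. Their annotations are arbitrary, and the one in the letter with key $\kappa$ is the *entry* for $\kappa$.
- The *closing letter* for $\kappa$ has $\mathit{end}=1$, key field $\kappa$, and zeros elsewhere.
- A *period* consists of one table for each $(i,j)$, in lexicographic order, followed by a closing letter. The *key of the period* is the key in this letter.
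- A period with key $\kappa$ is *valid* if, for every $i$, the entries for $\kappa$ in the tables $(i,1),\dots,(i,T)$ form a run of $\mathcal C$ on the visible bits of these tables. If the $i$-th run has output $z_i$, then $z_1\cdots z_m$ is the *message* of the period.
- A *chain* is an infinite concatenation of valid periods in which the message of each period is the key of the next.

The language $L_{\mathcal C}$ consists of the words that have a chain as a suffix.

The next two lemmas show that
$$\mathrm{sep}(\mathcal C)\ \le\ \det(L_{\mathcal C})\ \le\ 2^{O(\ell)}\cdot\mathrm{sep}(\mathcal C).$$

### 5.2 Constructing an automaton from a separator

**Lemma 5.2.** *$L_{\mathcal C}$ has a DCA with $2^{O(\ell)}\cdot\mathrm{sep}(\mathcal C)$ states, and a good-for-games coBüchi automaton with $2^{O(\ell)}$ states.*

*Proof.* The DCA has three modes and starts in the first.

*Waiting.* It waits for a letter with $\mathit{end}=1$ and then starts decoding.

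*Decoding.* It counts off the number of letters of one period. For each $i$, it runs a separator of least width on the $T$ visible bits, taking each from the first position of its table. It sets $z_i=1$ iff the final state of the separator is reachable by a word of $K_1$. When the count ends, it starts checking with key $z$.

*Checking with key $\kappa$.* It verifies that the next letters form a valid period with key $\kappa$. For this it stores $\kappa$, the position in the period, the current visible bit, the last entry for $\kappa$, and the message bits obtained so far. On success it continues checking, with the message as the new key. On failure it returns to waiting.

The states of the first two modes are rejecting. The number of states is as claimed, and an accepted word has a chain as a suffix.

Conversely, let the input have a chain as a suffix. Every waiting or decoding phase then ends. If the run were rejecting, some waiting phase would therefore begin inside the chain. The following decoding phase reads a period of the chain. Its $i$-th visible word lies in $K_{z_i}$, where $z$ is its message, so the decoder obtains $z$. From then on no check fails, a contradiction.

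For the second automaton, omit decoding and let the waiting mode guess a key when it reads a letter with $\mathit{end}=1$. A winning strategy chooses the message of the period just completed, whenever that is a valid period. ∎

### 5.3 Every automaton is as large as a separator

**Lemma 5.3.** $\det(L_{\mathcal C})\ge\mathrm{sep}(\mathcal C)$.

*Proof.* Suppose that a deterministic automaton $\mathcal D$ for $L_{\mathcal C}$ has $W<\mathrm{sep}(\mathcal C)$ states, all reachable. Then $\ln W\le2^\ell$.

Fix a state $q$, a pair $(i,j)$ and a bit $b$. Among the tables for $(i,j)$ with visible bit $b$, a fraction of at least $1/W$ lead from $q$ to one and the same state. Choose such a state, call it $\delta_{i,j}(q,b)$, and call the tables leading to it *typical* for the step $(q,i,j,b)$.

A key is *exposed* in this step if some annotation is not its entry in any typical table.

**Claim 1.** At most $4^\ell$ keys are exposed in a step.

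If $E$ keys are exposed, the fraction of typical tables is at most $(1-2^{-\ell})^E\le e^{-E/2^\ell}$. It is also at least $1/W$. Hence $E\le2^\ell\ln W\le4^\ell$.

Call a key $\kappa$ *free* at $q$ if there is a state $\mathit{next}(q,\kappa)$ with the following property: for every $z\in\{0,1\}^m$, some valid period with key $\kappa$ and message $z$ leads from $q$ to $\mathit{next}(q,\kappa)$. We fix one such state for each free key.

**Claim 2.** At every state, at least two keys are free.

Let $q_0=q$. For $i=1,\dots,m$ in turn, the functions $\delta_{i,1},\dots,\delta_{i,T}$ with start state $q_{i-1}$ form a streaming program of width $W$. It does not separate $K_0$ from $K_1$. So there are words $u_i^0\in K_0$ and $u_i^1\in K_1$ that lead it to a common state $q_i$.

The computations on these $2m$ words have $2mT$ steps in all. By Claim 1 and $\ell\ge6$, the number of keys exposed in at least one of these steps is at most
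$$2mT\cdot4^\ell\ \le\ 8\ell\cdot2^{3\ell}\ \le\ 2^m-2 .$$

Let $\kappa$ be any other key, and let $z\in\{0,1\}^m$. For each $i$, choose a run of $\mathcal C$ on $u_i^{z_i}$ with output $z_i$. In each step of the computation on $u_i^{z_i}$, choose a typical table whose entry for $\kappa$ is the corresponding annotation of this run. Such a table exists because $\kappa$ is not exposed.

These tables lead $\mathcal D$ from $q$ to $q_m$. Appending the closing letter for $\kappa$ gives a valid period with message $z$. The state it reaches does not depend on $z$, so $\kappa$ is free.

**The contradiction.** Form a finite graph whose vertices are the pairs $(q,\kappa)$ with $\kappa$ free at $q$. For $q'=\mathit{next}(q,\kappa)$, draw an edge from $(q,\kappa)$ to every vertex $(q',z)$. Label it with one valid period that has key $\kappa$ and message $z$ and leads from $q$ to $q'$.

Take a strongly connected component that no edge leaves. By Claim 2, it contains two vertices $(p,z)$ and $(p,z')$ with $z\ne z'$. Let $\pi$ be the label of a walk from $(p,z)$ to $(p,z')$ that uses every edge of the component. Let $\pi'$ be the label of a walk back, and let the word $y$ lead $\mathcal D$ from its initial state to $p$.

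The word $(\pi\pi')^\omega$ is a chain, so $y(\pi\pi')^\omega\in L_{\mathcal C}$.

In $\pi^\omega$, a period with message $z'$ is followed infinitely often by a period with key $z$. The division into periods is determined by the closing letters, so $y\pi^\omega\notin L_{\mathcal C}$.

On both words, the transitions that $\mathcal D$ takes infinitely often are exactly those taken along the edges of the component. So $\mathcal D$ accepts both words or neither. ∎

### 5.4 A formula for $L_{\mathcal C}$

**Lemma 5.4.** *From a succinct certifier $\mathcal C$ of size $\ell$, one can compute in polynomial time a formula $\beta\in\nu LTL$ of size $O(\ell\log\ell)$ and length $O(\ell^2)$ with $L(\mathbf{FG}\beta)=L_{\mathcal C}$.*

*Proof.* Let $\mathit{fmt}$ say that the current letter and the next can be consecutive in a concatenation of periods. Thus the fields are in range, the counter $(i,j,\kappa)$ advances by one, and $\mathit{bit}$ changes only between tables. The last counter value is followed by a closing letter, and a closing letter is followed by the first counter value.

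The usual formula for a binary counter expresses this with $\mathbf X$ as its only temporal operator, in size $O(\ell)$ and length $O(\ell^2)$. A word satisfies $\mathbf{FG}\,\mathit{fmt}$ iff some suffix is a concatenation of periods.

We use the abbreviation
$$\mathbf N_\theta\,\psi:=(\neg\theta)\,\mathbf W\,(\theta\wedge\psi).$$
If $\theta$ holds infinitely often, this says that $\psi$ holds at the first position satisfying $\theta$, counting the current one. Writing $\kappa_1,\dots,\kappa_m$ for the propositions of the key field, put
$$\mathit{track}:=\neg\mathit{end}\wedge\bigwedge_{t=1}^m\bigl(\kappa_t\leftrightarrow\mathbf N_{\mathit{end}}\,\kappa_t\bigr).$$
In a concatenation of periods, $\mathit{track}$ holds exactly once per table, at the entry for the key of the current period.

Let $\alpha'$ be the tuple of formulas $\mathbf X\,\mathbf N_{\mathit{track}}\,p$, where $p$ ranges over the propositions of the annotation field $\alpha$. Let $\gamma$ be the conjunction of
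$$
\begin{aligned}
&\mathit{in}(\alpha)\leftrightarrow\mathit{bit},\\
&(j=1)\to I(\alpha),\\
&(j\ne T)\to S(\alpha,\alpha'),\\
&(j=T)\to\bigwedge_{t=1}^m\Bigl((i=t)\to\bigl(\mathit{out}(\alpha)\leftrightarrow\mathbf N_{\mathit{end}}\,\mathbf X\,\mathbf N_{\mathit{end}}\,\kappa_t\bigr)\Bigr).
\end{aligned}
$$
The first three conjuncts hold at all track positions of a period iff the period is valid. The fourth then says that its message is the key of the next period. Hence $\mathbf{FG}\bigl(\mathit{fmt}\wedge(\mathit{track}\to\gamma)\bigr)$ defines $L_{\mathcal C}$.

To obtain $\beta\in\nu LTL$, expand the implications and equivalences in $\mathit{fmt}\wedge(\mathit{track}\to\gamma)$ and push all negations inwards, including those in the guards $\neg\theta$. In doing so, replace $\neg\mathbf N_\theta\psi$ by $\mathbf N_\theta\neg\psi$.

This replacement is sound on words satisfying $\mathbf{FG}\,\mathit{fmt}$, because $\mathit{end}$ and $\mathit{track}$ hold infinitely often there. All other words violate $\mathbf{FG}\beta$ through the conjunct $\mathit{fmt}$.

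Equivalences and guards are nested only to constant depth, so the expansion costs a constant factor. The formula $\mathit{track}$ has length $O(\ell)$ and occurs $O(\ell)$ times. The tests $i=t$ have total length $O(\ell\log\ell)$. This gives the stated bounds. ∎

## 6 Proof of the Gap Theorem

We may assume $\varepsilon<1$. Put $d=\lceil3/\varepsilon\rceil$, and take the pair $(H_0,H_1)$ of Lemma 4.3 for $x$.

Choose $k=\mathrm{poly}(|x|)$ with $k\ge|x|$ such that edges can be written in $k$ bits and recognized by circuits of size $k$. These circuits can be computed in polynomial time. We may take $k$ larger than any constant depending on $A$ and $\varepsilon$.

Let $r=k^d$. Lemma 4.8 gives a succinct certifier $\mathcal C$ of size $\ell=\Theta(k^{d+1})$, and Lemma 5.4 gives a formula $\beta$. For a sufficiently large constant $D$, put
$$\varphi_x:=\mathbf{FG}\bigl(\beta\wedge\mathbf X^{D\ell}\,\mathbf{tt}\bigr).$$
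The second conjunct is only padding. The formula defines $L_{\mathcal C}$ and is computable in polynomial time. Its size $n$ satisfies $D\ell\le n\le k^{d+2}$, and its length is $O(n^2)$.

If $x\in A$, then $\mathrm{sep}(\mathcal C)\le2^{2r+1}$ by Lemma 4.6. Lemma 5.2 gives a DCA with $2^{O(\ell)}$ states, which is at most $2^n$ by the choice of $D$.

If $x\notin A$, then Lemmas 4.7 and 5.3 give $\det(\varphi_x)\ge2^{(1+\eta)^r}$. Since $(d+2)(1-\varepsilon)\le d-1$, we obtain
$$\log\log\det(\varphi_x)\ \ge\ k^d\log(1+\eta)\ \ge\ k^{d-1}\ \ge\ n^{1-\varepsilon}.\qquad∎$$

The two cases can also be distinguished in NEXP. One guesses a DCA with $2^n$ states and checks both inclusions, using Büchi automata of size $2^{O(n)}$ for the formula and its negation [24]. So the distinction is NEXP-complete, and it can be made in exponential time iff EXP = NEXP.

## 7 Consequences for Translations

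### 7.1 Deterministic automata

A *translation* is an algorithm that maps formulas to equivalent deterministic automata and lists their states explicitly. Call $\varphi$ *light* if $\det(\varphi)\le2^{|\varphi|}$.

**Corollary 7.1.** *Consider a translation for $\mathbf{FG}(\nu LTL)$ or for $\mathbf{GF}(\mu LTL)$.*

1. *If it takes time $2^{\mathrm{poly}(n)}$ on light formulas of size $n$, then EXP = NEXP.*
2. *If it takes time $2^{2^{n^{o(1)}}}$ on them, then for every $\delta>0$, every language in NEXP is decidable in time $O\bigl(2^{2^{|x|^\delta}}\bigr)$.*

*Proof.* Negation exchanges the two fragments and preserves size and $\det$. So it suffices to treat the first.

Let $A\in\mathrm{NEXP}$ and apply the Gap Theorem with $\varepsilon=1/2$. Run the translation on $\varphi_x$ for $t(n)$ steps. In case 1, take $t(n)=2^{n^a}$ for a large constant $a$. In case 2, take $t(n)=2^{2^{n^a}}$ for a constant $0<a<1/2$ that is small relative to $\delta$.

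Let $x$ be long enough. If $x\in A$, then $\varphi_x$ is light and the translation halts in time. If $x\notin A$, it has to list more than $t(n)$ states and does not halt in time. Since $n=\mathrm{poly}(|x|)$, this decides $A$ within the stated bounds. ∎

The formulas $\varphi_x$ have quadratic length, so the corollary also holds with length in place of size.

For example, consider a translation that generates states one at a time. Suppose that its cost per state is exponential in the formula and polynomial in the number of states found so far. This budget covers LTL equivalence tests between state labels, as well as simulation quotients. Unless EXP = NEXP, for every constant $a$ such a translation generates more than $2^{n^a}$ states on infinitely many light formulas.

### 7.2 Good-for-games automata

In synthesis, good-for-games automata can replace deterministic ones. We use two published facts about them, with acceptance on states:

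- A good-for-games Rabin automaton whose language has a DBA can be turned into an equivalent good-for-games Büchi automaton without adding states [7].
- A good-for-games Büchi automaton with $M$ states has an equivalent DBA with $O(M^2)$ states [19].

**Corollary 7.2.** *For every $\varepsilon>0$, it is NEXP-hard to distinguish formulas of $\mathbf{GF}(\mu LTL)$ of size $n$ that have a DBA with $2^n$ states from those whose good-for-games Rabin automata all have at least $2^{2^{n^{1-\varepsilon}}}$ states.*

*Proof.* Apply the Gap Theorem with $\varepsilon/2$ and negate $\varphi_x$. By the two facts, a good-for-games Rabin automaton for $\neg\varphi_x$ has $\Omega\bigl(\sqrt{\det(\varphi_x)}\bigr)$ states. For $x\notin A$ and large $n$, this exceeds the stated bound. ∎

The gap also persists when the input is an explicit automaton.

**Theorem 7.3.** *For every $\varepsilon>0$, there is a quasi-polynomial-time reduction from SAT to good-for-games coBüchi automata with the following property. Let $N$ be the number of states of the automaton produced. If the instance is satisfiable, there is an equivalent DCA with at most $N$ states. Otherwise, every equivalent deterministic automaton has at least $2^{2^{(\log N)^{1-\varepsilon}}}$ states.*

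*Proof.* Use Lemma 4.3 with the NP case of Theorem 2.1, so that edges have $k=\Theta(\log|x|)$ bits. Choose $d$ and $r=k^d$ as in Section 6.

The first part of Lemma 4.8 gives a certifier of size $\ell=\Theta(k^{d+1})$. Its relations, and the good-for-games automaton of Lemma 5.2, can be tabulated in time $2^{O(\ell)}$, which is quasi-polynomial in $|x|$. Pad this automaton to $N=2^{D\ell}$ states for a large constant $D$. The estimates of Section 6 now apply with $\log N$ in place of $n$. ∎

## 8 Discussion

The starting point of this paper is the Master Theorem [15], which isolates the fragments $\mathbf{FG}(\nu LTL)$ and $\mathbf{GF}(\mu LTL)$. Its automaton for $\mathbf{FG}\beta$ monitors $\mathbf G\beta$ and restarts after each failure. In our formulas the difficulty lies in the restart. Checking a chain with a known key is cheap for every input $x$. Recovering the key after a failure is cheap only if $x\in A$.

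The closest earlier hardness results concern exact minimization. Schewe [23] proved NP-hardness for deterministic Büchi and parity automata with acceptance on states. Casares [9] did so for transition-based Rabin automata, and Abu Radi and Ehlers [1] for transition-based Büchi automata. Pitt and Warmuth [22], and Chalermsook, Laekhanukit and Nanongkai [11], proved strong inapproximability for the smallest DFA consistent with a sample. All these problems have a trivial solution of size polynomial in the input, so they cannot exhibit a gap like that of Theorem 7.3.

Kuperberg and Skrzypczak [19] showed that determinizing good-for-games coBüchi automata can cost an exponential. The changing keys of Section 5 are in the spirit of the permuted paths in their example. Our results show that it is hard to tell whether a blow-up occurs for a given input.

Other ideas come from outside automata theory. Amplifying a gap by composing an instance with itself is standard in hardness of approximation, and is used in [11, 22]. The encoding of Section 4 resembles witness encryption [17] against a reader with bounded storage [21]. The form of the Gap Theorem parallels the theorem of Atserias and Müller [5] that it is NP-hard to tell whether a CNF has short resolution refutations or no subexponential ones.

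On the positive side, minimal deterministic automata can be constructed directly for syntactic obligations [12]. Transition-based good-for-games coBüchi automata can be minimized in polynomial time [2]. Chains of such automata [13] and layered automata [10] give canonical representations of all $\omega$-regular languages. Our lower bounds do not apply to these representations, and they give a reason to use them without converting to a deterministic automaton.

Two questions remain open here. The first is whether Theorem 7.3 holds with a polynomial-time reduction and a lower bound of $2^{N^{\Omega(1)}}$. The second concerns limit-deterministic Büchi automata, the other doubly exponential target of [15]. Such an automaton can guess a key once, so it recognizes $L_{\mathcal C}$ with $2^{O(\ell)}$ states. Our construction therefore does not exclude an output-sensitive translation into them.
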